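# Lower bounds for locating median lines and flats with partial coverage distance

Claude

*Autonomous unpublished manuscript*

A median line with *partial coverage distance* minimizes the weighted sum of the amounts by which its distances to $m$ demand points exceed a threshold $r>0$. In the plane it can be found in $O(m^2\log m)$ time. We study how far this extends to lines and other $k$-dimensional flats in $\mathbb R^n$, for fixed $1\le k<n$. Let $K=(k+1)(n-k)$, so that $K=4$ for a line in space. For every norm whose unit sphere has a $C^3$ piece of positive curvature, we construct weighted instances with $\Omega(m^K)$ separated local minima and unweighted instances with $\Omega(m^{K-1})$. For $\ell_p$ norms with rational $1<p<\infty$, the Strong Exponential Time Hypothesis implies that the optimal value cannot be computed within additive error one in $O(m^{K-\varepsilon})$ time, even for polynomially bounded integer data. For unit weights and $n\ge3$ it rules out $O(m^{K-1-\varepsilon})$ time. For the Euclidean norm, a randomized real-RAM algorithm attains this accuracy on such data in $O(m^{K+\varepsilon})$ time, matching the weighted exponent.

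**Keywords** median line location, partial coverage, local minima, conditional lower bound, higher dimensions

## 1 Introduction

The median line problem asks for a line that minimizes the weighted sum of distances to $m$ demand points. In the plane, some optimal line passes through two of the points, which leads to algorithms with quadratic or nearly quadratic running time [MT83, LC85]. Brimberg, Schieweck and Schöbel [BSS15] introduced partial coverage into this model: only the part of a distance that exceeds a threshold $r$ is charged. They proved that, unless all points can be covered, some optimal line has two points at distance exactly $r$. From this they derived $O(m^2)$ candidate lines and an $O(m^2\log m)$ algorithm for any norm. They proposed lines and hyperplanes in higher dimensions as a topic for further work.

Much less is known there. Median lines in $\mathbb R^3$ have been approached by local search and by branch and bound [BJS02, BJS03, BCSS11]. If $r$ is large enough to cover all points, the axis of a smallest enclosing cylinder is optimal, and in Euclidean $\mathbb R^3$ it can be found in $O(m^{3+\varepsilon})$ time [AAS99]. The closest lower bounds known to us also concern this case. Deciding whether a line covers all points is NP-hard if the dimension $n$ is part of the input [Meg90], and takes $m^{\Omega(n)}$ time under the Exponential Time Hypothesis [GKR09]. Neither result gives an exponent for a particular dimension.

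In this paper we consider $k$-flats in $\mathbb R^n$, which have $K=(k+1)(n-k)$ degrees of freedom. Our main finding is that, for the Euclidean norm and under the Strong Exponential Time Hypothesis (SETH), each degree of freedom costs essentially a factor $m$ when the weighted problem is solved to high accuracy. Thus the exponent is $4$ for a line in $\mathbb R^3$, more than for the smallest enclosing cylinder, and $2n-2$ for a line in $\mathbb R^n$. The lower bound holds even if $r$ is smaller than every distance between demand points by a factor $m$. With unit weights and $n\ge3$, the exponent drops by at most one. Both lower bounds extend to $\ell_p$ norms with rational $1<p<\infty$. They come from an unconditional construction of many local minima, which needs only one smooth, positively curved piece of the unit sphere.

Hyperplanes are included, but our interest is in $n-k\ge2$, where the threshold changes the geometry. The Euclidean distance from a point to a flat is smooth except at the flats through that point, which form a set of codimension $n-k$. The partial coverage distance has a kink along a whole hypersurface. We use these kinks to imitate a piecewise linear convex function minus a quadratic form in the direction of the flat.

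Several ingredients have predecessors. Encoding truth assignments by residues goes back to [SM73], and Chinese remaindering is used for geometric SETH bounds in [Che20]. That few concave directions can make minimization hard is known from [PV91], and our zigzag in Lemma 3 is in the spirit of the zonotopes with large planar sections of [RWZ09]. Forcing the solution onto a grid and then excluding grid points is also the plan of [GKR09]. We rely on SETH because the 3SUM hypothesis, the traditional basis of such bounds in geometry, has been refuted [AV26].

Section 2 states the model and estimates the distance to an almost tangent flat. Section 3 proves the simulation property and constructs the instances. Section 4 contains the conditional lower bound and the algorithm, and Section 5 lists what remains open.

## 2 The flat location problem with partial coverage distance

Fix integers $1\le k<n$ and a norm $\gamma$ on $\mathbb R^n$, and put $c=n-k$ and $K=c(k+1)$. Implied constants may depend on $n$ and $\gamma$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|_\infty$ for the largest absolute entry, and $[a]^+=\max\{a,0\}$.

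An instance consists of demand points $p_1,\dots,p_m\in\mathbb R^n$, weights $w_i>0$ and a threshold $r>0$. For a $k$-flat $L$, let $d(p,L)=\min_{x\in L}\gamma(p-x)$ and $D(p,L)=[d(p,L)-r]^+$. The *median flat problem with partial coverage* is

$$\text{(MFPC)}\qquad \min_{k\text{-flat }L}\ f(L)=\sum_{i=1}^m w_iD(p_i,L).$$

The function $f$ is continuous on the space of flats and has compact sublevel sets. Its minimum is denoted by $f^*$.

We write points as $(x,z)\in\mathbb R^c\times\mathbb R^k$. For $b\in\mathbb R^c$ and $A\in\mathbb R^{c\times k}$, let

$$L(b,A)=\{(b+Az,z):z\in\mathbb R^k\}.$$

We regard $X=(b,A)$ as a matrix with rows $1,\dots,c$ and columns $0,\dots,k$. Since $D(p,L(b,A))$ is convex in $b$ and $d(-p,L(b,A))=d(p,L(-b,A))$, we have

$$D(p,L(b,A))+D(-p,L(b,A))\ge 2D(p,L(0,A)).\tag{1}$$

We call $\gamma$ *curved* if it is $C^3$ near some point $g_0$ with $\gamma(g_0)=1$ at which its Hessian has rank $n-1$. Every $\ell_p$ norm with $1<p<\infty$ is curved, with $g_0=n^{-1/p}(1,\dots,1)$.

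Until the end of Section 3, let $\gamma$ be curved. Its Hessian at $g_0$ has kernel $\mathbb Rg_0$ and is positive definite on the tangent hyperplane. After a linear change of coordinates we may therefore assume

$$g_0=e_1,\qquad \nabla\gamma(e_1)=e_1,\qquad \nabla^2\gamma(e_1)=\operatorname{diag}(0,1,\dots,1).$$

Call $u\in\mathbb R^c$ *admissible* if $u=\pm(1,t)$ with $|t|\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small constant. The map $\xi\mapsto\nabla_\xi\gamma(1,\xi)/\partial_1\gamma(1,\xi)$ fixes $0$ and has the identity as its derivative there. By the inverse function theorem, each admissible $u$ determines a point $g(u)=\pm e_1+O(|t|)$ with

$$\gamma(g(u))=1,\qquad \nabla\gamma(g(u))=\alpha\,(u,0),\qquad \alpha=\alpha(u)=1+O(|t|),$$

and $g(-u)=-g(u)$. For given $u$ and $A$, define

$$\Delta(y)=\min_{\zeta\in\mathbb R^k}\gamma\big(g(u)+(y+A\zeta,\zeta)\big).$$

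Then, for every $R>0$,

$$d\big(Rg(u)+(x,z),\,L(b,A)\big)=R\,\Delta\big((x-b-Az)/R\big).\tag{2}$$

**Lemma 1** (Distance to an almost tangent flat)**.** *Let $u=\pm(1,t)$ be admissible and $|A|\le\varepsilon_0$.*

1. *If $|y|\le\varepsilon_0$, then*
$$\Delta(y)=1+\alpha u^Ty-\tfrac12\big(1+O(|t|)\big)|A^Tu|^2+O\big(|y|^2+|y||A|+|A|^3\big).$$
2. *For every $y$, we have $\Delta(y)\ge1+\alpha u^Ty-O(|y||A|+|A|^2)$.*

*Proof.* 1. The function minimized in $\Delta(y)$ is convex in $\zeta$, so every critical point is a minimizer. For $y=0$ and $A=0$, the point $\zeta=0$ is critical, and the Hessian in $\zeta$ is $H=I+O(|t|)$. The implicit function theorem gives a minimizer of length $O(|y|+|A|)$, uniformly in $t$. For all $\zeta$ of this size, Taylor's formula yields

$$\gamma\big(g(u)+(y+A\zeta,\zeta)\big)=1+\alpha u^Ty+\alpha u^TA\zeta+\tfrac12\zeta^TH\zeta+O\big(|y|^2+|y||A|+|A|^3\big).$$

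The two terms containing $\zeta$ have minimum $-\frac12\alpha^2u^TAH^{-1}A^Tu$, attained at a point of length $O(|A|)$. This proves both the upper and the lower estimate.

2. Let $\zeta_0$ be the minimizer for $y=0$, and put $x_0=g(u)+(A\zeta_0,\zeta_0)$. The gradient $\nabla\gamma(x_0)=\alpha(u,0)+O(|A|)$ is orthogonal to all vectors $(A\zeta,\zeta)$. Convexity gives $\Delta(y)\ge\Delta(0)+\nabla\gamma(x_0)^T(y,0)$, and $\Delta(0)\ge1-O(|A|^2)$ by the first part. □

## 3 Properties and instances with many local minima

We first describe a class of functions that (MFPC) can imitate. Fix $\rho\in(0,1]^c$ with $\rho_1=1$. A *hinge* is a function

$$h(X)=[\beta-u^T(b+Az)]^+\qquad\text{with }\rho^Tu=\pm1,$$

where $\beta\in\mathbb R$, $u\in\mathbb R^c$ and $z\in\mathbb R^k$. The normalization of $u$ will make one hinge correspond to one point of unit weight. We consider

$$\Phi(X)=\Phi_0+\sum_{i=1}^{m_0}w_ih_i(X)-\lambda|A|^2\tag{3}$$

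with positive integers $w_i$ and $\lambda\ge1$. We say that $\Phi$ has *size at most $P$* if all of $m_0$, $w_i$, $|\beta_i|$, $|u_i|$, $|z_i|$, $|\Phi_0|$, $\lambda$ and $1/\rho_j$ are at most $P$.

**Theorem 2** (Simulation property)**.** *Let $\gamma$ be curved, let $\Phi$ have size at most $P$, and let $2\le M\le P$. There are an instance of (MFPC) with $r=1$ and $m=m_0+O(1)$, numbers $f_0$ and $\eta>0$, and an invertible linear map $X\mapsto(\bar b,\bar A)$ with the following properties, where $L_X=L(\bar b,\bar A)$ and $F=(f-f_0)/\eta$.*

1. *$F(L_X)\le\Phi(X)+1$ if $\|X\|_\infty\le M$.*
2. *$F(L_X)\ge\Phi(X)-1$ if $\|A\|_\infty\le4M$.*
3. *Every flat $L$ with $F(L)<P$ equals some $L_X$ with $\|A\|_\infty\le4M$.*

*The weights are $w_1,\dots,w_{m_0}$ and $O(1)$ further positive integers. The weights, the coordinates, $f_0$ and $1/\eta$ are bounded by $P^{O(1)}$ in absolute value. In addition, one can require either (a) that the further weights equal $1$, or (b) that any two demand points have distance at least $2m$.*

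*Proof.* Let $\tau=\lceil P\rceil^{-C}$ for a large integer constant $C$. The notation $O^*$ hides a factor polynomial in $P$ that depends neither on $\tau$ nor on $X$. Put $\omega=1$ in case (a) and $\omega=\tau^{-7}$ in case (b), and let $\eta=\omega\tau^{13}$. Thus $\tau^{13}\le\eta\le\tau^6$.

We prepare the list of hinges in two ways. First, we append the $2c$ hinges $[\pm b_j/\rho_j-P^2]^+$ with weight $1$. They vanish for $\|b\|_\infty\le M$, and their sum is at least $[\|b\|_\infty-P^2]^+$. Second, we move each $z_i$ by $O^*(\tau)$ so that their first coordinates become distinct multiples of $\tau$. For $\|A\|_\infty\le4M$ this changes each hinge by $O^*(\tau)$.

Define the matrix $S$ by $Su=(\rho^Tu,\tau u_2,\dots,\tau u_c)$, and note that $|S^{-1}|=O(1/\tau)$. Set

$$\bar b=\eta S^{-T}b,\qquad \bar A=\tau^8S^{-T}A,$$

so that $(Su)^T\bar b=\eta u^Tb$ and $(Su)^T\bar A=\tau^8u^TA$. The vectors $Su_i$ and $s_j=Se_j/\rho_j$ are admissible with $|t|=O^*(\tau)$. There are three kinds of demand points:

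- *Hinge points* $g(Su_i)+\eta\big(\beta_i(\rho^Tu_i)e_1,\ \tau^{-8}z_i\big)$ of weight $w_i$.
- *Far points* $\pm R_jg(s_j)$ of weight $1$, where $R_j=\lambda\rho_j^2\eta\tau^{-16}$ and $1\le j\le c$.
- *Anchors* $\pm\big(g(s_j)-Z\,(2M\tau^8e_1/\rho_j,\ \sigma e_l)\big)$ of weight $\omega$. There is one pair for each of the $2ck$ triples $(j,l,\sigma)$ with $1\le j\le c$, $1\le l\le k$ and $\sigma=\pm1$. For the $\iota$-th triple we take $Z=\iota\tau^{-5}$.

Put $f_0=\sum_j(2R_j-2)-\eta\Phi_0$. We apply (2) and Lemma 1 with $\bar b,\bar A$ in place of $b,A$. Suppose first that $\|A\|_\infty\le4M$, so that $|\bar A|=O^*(\tau^7)$.

*Hinge points.* The $i$-th distance is $\Delta(y)$, where

$$(Su_i)^Ty=\eta\big(\beta_i-u_i^T(b+Az_i)\big),\qquad |y|=O^*\big(\eta\tau^{-1}(1+|b|)\big).$$

Also $|\bar A|^2=O^*(\eta\tau)$. By Lemma 1.2, the partial coverage distance is at least $\eta h_i(X)-O^*(\eta\tau(1+|b|))$. If $\|X\|_\infty\le M$, Lemma 1.1 shows that it equals $\eta h_i(X)+O^*(\eta\tau)$.

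*Far points.* The two distances of the $j$-th pair are $R_j\Delta(\mp\bar b/R_j)$. If $\|X\|_\infty\le M$, both exceed $1$. In their sum the linear terms of Lemma 1.1 cancel, and $R_j|\bar A^Ts_j|^2=\eta\lambda|A^Te_j|^2$. Hence the pair costs

$$2R_j-2-\eta\lambda|A^Te_j|^2+O^*(\eta\tau).\tag{4}$$

Here we used $|\bar b|^2/R_j+|\bar b||\bar A|+R_j|\bar A|^3=O^*(\eta\tau)$. The same calculation applies to $b=0$ and $\|A\|_\infty\le4M$. By (1), expression (4) is therefore a lower bound for every $b$.

*Anchors.* The anchor with sign $+$ has distance $\Delta(y)$, where

$$y=Z(\sigma\bar Ae_l-2M\tau^8e_1/\rho_j)-\bar b,\qquad s_j^Ty=\frac{Z\tau^8(\sigma A_{jl}-2M)-\eta b_j}{\rho_j}.\tag{5}$$

If $\|X\|_\infty\le M$, then $s_j^Ty\le-\tau^3/2$ and $|y|=O^*(\tau^2)$. The error in Lemma 1.1 is $O^*(\tau^4)$, so this anchor is covered. Replacing $b$ by $-b$ shows that its partner is covered too.

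Adding the three contributions proves the first assertion. For $\|A\|_\infty\le4M$ we obtain

$$F(L_X)\ge\Phi(X)+[\|b\|_\infty-P^2]^+-O^*\big(\tau(1+|b|)\big)\ge\Phi(X)-1,$$

which is the second assertion.

Now let $F(L)<P$. Then $f(L)=O^*(\omega\tau^{-3})$, so every anchor is within distance $O^*(\tau^{-3})$ of $L$. The anchors of a pair lie within $O(1)$ of $\pm(0,Ze_l)$. Consequently, for each $l$, the direction space of $L$ contains a vector $(0,e_l)+O^*(\tau^2)$. It follows that $L=L_X$ for some $X$ with $|\bar A|=O^*(\tau^2)$.

Assume that $a=\|A\|_\infty>4M$. Since also $|\bar A|=O(\tau^7a)$, we have $|\bar A|^2=O^*(\tau^9a)$. Choose $(j,l,\sigma)$ with $\sigma A_{jl}=a$. At $b=0$, (5) gives $s_j^Ty\ge\tau^3a/2$ and $|y||\bar A|=O^*(\tau^4a)$. By Lemma 1.2 and (1), this pair of anchors costs at least $\omega\tau^3a/4$, whatever $b$ is. By the same two facts, the far points cost at least $\sum_j(2R_j-2)-O^*(\omega\tau^6a)$. Thus

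$$f(L)-f_0\ge\omega\tau^3a/4-O^*(\omega\tau^6a)-\eta P>\eta P.$$

This contradiction proves the third assertion.

It remains to check the distances in case (b). The hinge points have length $O^*(\tau^{-2})$, and their $z$-parts differ by at least $\tau^{-1}-O(1)$. The anchors have length $O(\tau^{-5})$ and lie within $O(1)$ of distinct nonzero points of $\tau^{-5}\mathbb Z^n$. The far points have length $\Omega(P^{-2}\tau^{-10})$, and their directions differ by $\Omega(\tau)$. All mutual distances are therefore $\Omega(1/\tau)$, which exceeds $2m$. □

A function of the form (3) is convex in $b$, so only the $ck$ entries of $A$ supply concavity. We nevertheless want a grid of minima in all $K$ coordinates. Let

$$\varphi(s)=\{s\}(1-\{s\}),\qquad q(s)=s^2+\varphi(s),\qquad \bar q(s)=q(s)-s,$$

where $\{s\}$ is the fractional part. The function $q$ is the piecewise linear interpolant of $s^2$ at the integers. The function $\varphi$ is an increasing concave function of $\operatorname{dist}(s,\mathbb Z)$ that vanishes at $0$. Hence

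$$\varphi(s\pm s')\le\varphi(s)+\varphi(s'),\qquad \tfrac12\operatorname{dist}(s,\mathbb Z)\le\varphi(s)\le\tfrac14.\tag{6}$$

The next lemma produces a term $-s^2/2$ from convex functions, with an error that is nonnegative and vanishes on a zigzag.

**Lemma 3** (Zigzag identity)**.** *Let $\chi(a,s)=\varphi(s/2+a)+\varphi(s/2-a)-s(1-s)$. Then*

$$\bar q(s/2+a)+\bar q(s/2-a)=2a^2-s^2/2+\chi(a,s).$$

*Moreover, $\chi(a,s)\ge[s(s-1)]^+$, and $\chi(a,s)=0$ if $a-s/2\in\mathbb Z$ and $0\le s\le1$.*

*Proof.* The identity follows by expanding the squares, and $\chi\ge s(s-1)$ is immediate. For $0\le s\le1$ we have $s(1-s)=\varphi(s)$, so $\chi\ge0$ by (6). If also $a-s/2\in\mathbb Z$, then $\varphi(s/2-a)=0$ and $\varphi(s/2+a)=\varphi(s)$. □

To handle unit weights, we need to count hinges with their multiplicities.

**Lemma 4** (Splitting into hinges)**.** *Let $\ell(X)=u^TXv$ and $\mu=|\rho^Tu|\,|v_0|>0$. Let $I$ be a positive integer, and let $\psi$ be convex on $[-I,I]$ and linear between consecutive integers. Suppose that $\mu\psi$ is integral at the integers and has slopes of absolute value at most $W$. Then, where $|\ell(X)|\le I$, the function $\psi(\ell(X))$ equals $\min\psi$ plus a sum of at most $2W$ hinges, of which $O(I)$ are distinct.*

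*Proof.* To the right of an integer minimizer, the slopes of $\mu\psi$ are nondecreasing nonnegative integers. Each unit increase at an integer $i$ contributes a term $[s-i]^+$. The left side similarly contributes terms $[i-s]^+$. Finally, $[\pm(\ell(X)-i)/\mu]^+$ is a hinge by the definition of $\mu$. □

We now prescribe which grid points survive. Let $Q\ge2$ be an integer. A *test* is a triple $(u_i,v_i,E_i)$ with $u_i\in\{1,\dots,Q\}^c$, $v_i\in\{1,\dots,Q\}^{k+1}$ and $E_i\subseteq\mathbb Z$. Given $J\ge0$ tests, a matrix $Y\in\mathbb Z^{c\times(k+1)}$ is *feasible* if $u_i^TYv_i\notin E_i$ for all $i$. For a positive integer $N$, let

$$\mathcal G=\{0,\dots,N\}^{c\times(k+1)},\qquad \mathcal G_0=\{Y\in\mathcal G:Y_{10}=0\}.$$

**Theorem 5** (Grid property)**.** *Let $\gamma$ be curved and let $N\ge\max\{C_0Q,J\}$, where $C_0$ is a sufficiently large integer constant. There are an instance of (MFPC) with $r=1$ and*

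$$N\le m=O\big((J+1)^2Q^4N\big),$$

*numbers $f_1<f_2$, and a locally constant map from $\{L:f(L)\le f_2\}$ to the set of feasible matrices, such that every feasible matrix in $\mathcal G$ is the image of a flat with $f(L)\le f_1$. The weights are integers. The weights, the coordinates and $1/(f_2-f_1)$ are bounded by $N^{O(1)}$, and any two demand points have distance at least $2m$.*

*With $\mathcal G_0$ in place of $\mathcal G$, and without the bound on mutual distances, the same holds with unit weights.*

*Proof.* We use $\rho=(1,1/N,\dots,1/N)$ and the coordinates $Y=XT$ given by

$$Y_{j0}=b_j,\qquad Y_{jl}=A_{jl}-\frac{b_j}{2N}\quad(l\ge1).$$

Let $U=\{\pm1,\pm2\}^c$ and $V=\{\pm1,\pm2\}^{k+1}$. Put $G=10(J+|U||V|)$ and $\Lambda=C_0G^2Q^4$.

*Step 1: Completing a quadratic form.* Let $\mathcal Q$ be the linear span of all forms $Y\mapsto(u^TYv)^2$ with real $u,v$. Such a form is bilinear in $(uu^T,vv^T)$. No nonzero quadratic form vanishes on $U$, so the matrices $uu^T$ with $u\in U$ span the symmetric matrices. The same holds for $V$. Hence the forms with $(u,v)\in U\times V$ span $\mathcal Q$. By symmetry,

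$$|Y|^2=\theta\sum_{U\times V}(u^TYv)^2$$

for a constant $\theta>0$. Every form in $\mathcal Q$ sufficiently close to $|Y|^2$ is therefore a combination of these forms with coefficients in $[\theta/2,2\theta]$. The coefficients can be taken to be a fixed rational affine function of the form.

The form $|X|^2-\frac{2G}{k\Lambda}\sum_i(u_i^TYv_i)^2$ belongs to $\mathcal Q$, because $X_{jl}=e_j^TYT^{-1}e_l$. It differs from $|Y|^2$ by $O(1/C_0)$ in each coefficient. Thus

$$2G\sum_{i=1}^J(u_i^TYv_i)^2+\sum_{U\times V}\theta_{uv}(u^TYv)^2=k\Lambda|X|^2\tag{7}$$

with coefficients satisfying $2GKQ^2\le\theta_{uv}\le2\theta k\Lambda$.

*Step 2: The target function.* Let $\pi_i$ be the piecewise linear interpolant of the indicator function of $E_i$ on $\mathbb Z$. Put $\lambda=(4N^2+k)\Lambda$ and

$$\begin{aligned}\Psi(X)={}&G\sum_i(2q+\pi_i)(u_i^TYv_i)+\sum_{U\times V}\theta_{uv}\,q(u^TYv)\\&+2N^2\Lambda\sum_{j=1}^c\sum_{l=1}^k\sum_{\pm}\bar q\Big(\frac{b_j}{2N}\pm A_{jl}\Big)-\lambda|A|^2.\end{aligned}\tag{8}$$

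By (7), the quadratic part of the first line is $k\Lambda(|A|^2+|b|^2)$. By Lemma 3, the triple sum contributes $4N^2\Lambda|A|^2-k\Lambda|b|^2$ besides the terms $\chi$. These contributions cancel against $-\lambda|A|^2$, and we are left with

$$\Psi(X)=G\sum_i(2\varphi+\pi_i)(u_i^TYv_i)+\sum_{U\times V}\theta_{uv}\varphi(u^TYv)+2N^2\Lambda\sum_{j,l}\chi\Big(A_{jl},\frac{b_j}N\Big).\tag{9}$$

All terms are nonnegative, and all vanish if $Y\in\mathcal G$ is feasible.

Conversely, let $Y'$ be an integer matrix nearest to $Y$ and put $\xi=\|Y-Y'\|_\infty$. Each entry of $Y$ equals $(u-u')^TY(v-v')$ for suitable $u\ne u'$ in $U$ and $v\ne v'$ in $V$. By (6), the middle sum in (9) is therefore at least $GKQ^2\xi$. If $Y'$ fails test $i$, then $\pi_i(u_i^TYv_i)\ge1-KQ^2\xi$, and so $\Psi(X)\ge G$. We conclude that

$$\Psi(X)<G\quad\Longrightarrow\quad \xi<\tfrac12\ \text{ and }\ Y'\text{ is feasible}.\tag{10}$$

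*Step 3: Passing to hinges.* We apply Lemma 4 to the terms of (8) on the box $\|X\|_\infty\le8nN$.

For a term $\psi(u^TYv)$ in the first line,

$$\mu=|\rho^Tu|\cdot\Big|v_0-\frac1{2N}\sum_{l\ge1}v_l\Big|\in\Big[\frac14,\,4Q^2\Big].$$

The second differences of $\psi$ are at least $2G$, so those of $\mu\psi$ are at least $2$. Rounding the values of $\mu\psi$ at the integers to nearest integers therefore preserves convexity, and it changes $\psi$ by at most $2$. For a test we can take $I=O(Q^2N)$, which gives $O(GQ^4N)$ hinges. For a pair in $U\times V$ we have $\mu=O(1)$ and $I=O(N)$, which gives $O(\Lambda N)$ hinges.

The terms of the triple sum need no rounding. For $j\ge2$ we have $\mu=1/(2N^2)$ and $\mu\psi=\Lambda\bar q$, which gives $O(\Lambda N)$ hinges. For $j=1$ we have $\mu\psi=N\Lambda\bar q$, which gives $O(\Lambda N^2)$ hinges. In both cases the number of distinct hinges is at least $N$ and is $O(N)$.

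Merging equal hinges, we obtain a function $\Phi$ of the form (3) with $m_0=O(\Lambda N)$ and size at most $P=N^{O(1)}$, where we take $P\ge G+2N$. It satisfies

$$|\Phi(X)-\Psi(X)|\le G/5\qquad\text{for }\|X\|_\infty\le8nN.\tag{11}$$

We also need to control large $b$. Let $\|A\|_\infty\le8N$. Formula (9) gives $\Psi(0,A)\le(ck+1)N^2\Lambda$. If $\|b\|_\infty=8nN$, it gives

$$\Psi(b,A)\ge2kN^2\Lambda\cdot8n(8n-1)\ge(ck+3)N^2\Lambda.$$

For such $b$, (11) implies $\Phi(b,A)\ge\max\{\Phi(0,A),G\}$. As $\Phi$ is convex in $b$, it is at least $G$ whenever $\|b\|_\infty\ge8nN$. Together with (10) and (11), this shows

$$\|A\|_\infty\le8N,\ \ \Phi(X)\le G/2+1\quad\Longrightarrow\quad\xi<\tfrac12\ \text{ and }\ Y'\text{ is feasible}.\tag{12}$$

*Step 4: The weighted instance.* Apply Theorem 2(b) with $M=2N$, and let $f_1=f_0+\eta G/4$ and $f_2=f_0+\eta G/2$. A flat with $f(L)\le f_2$ equals $L_X$ for an $X$ satisfying the hypothesis of (12). We map it to $Y'$. The map is locally constant because $\xi<1/2$. If $Y\in\mathcal G$ is feasible, then $\|X\|_\infty\le2N$ and $\Psi(X)=0$. Hence $F(L_X)\le G/5+1\le G/4$, as required.

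*Step 5: Unit weights.* Only the terms of the triple sum with $j=1$ use too many hinges. In these terms, replace $b_1/(2N)$ by $b_1/(2N^2)$. Then $\mu\psi=\Lambda\bar q$ for them as well, and the total number of hinges, counted with multiplicity, is $W=O(\Lambda N)$. Add $W$ copies of each of the hinges $[b_1]^+$ and $[-b_1]^+$, and call the resulting function $\Phi'$. We list repeated hinges separately, each with weight $1$, and enlarge $P$ if necessary.

For $\|A\|_\infty\le8N$, the functions $\Phi'$ and $\Phi$ agree where $b_1=0$. Let $\hat X=(b-b_1\rho,A)$. Passing from $X$ to $\hat X$ changes each of the first $W$ hinges by at most $|b_1|$, and it lowers the sum of the added hinges by $W|b_1|$. Hence

$$\Phi'(X)\ge\Phi'(\hat X)=\Phi(\hat X).$$

Apply Theorem 2(a) to $\Phi'$ and repeat Step 4, using (12) at $\hat X$. For $Y\in\mathcal G_0$ we have $\hat X=X$, so every feasible matrix in $\mathcal G_0$ is attained. □

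We call local minimizers *separated* if they lie in different connected components of one sublevel set of $f$.

**Corollary 6** (Number of local minima)**.** *For every curved norm, there are instances of (MFPC) with arbitrarily large $m$ and $\Omega(m^K)$ separated local minimizers, in which any two demand points have distance at least $mr$. There are also instances with unit weights, arbitrarily large $m$ and $\Omega(m^{K-1})$ separated local minimizers.*

*Proof.* Take $J=0$ and $Q=2$ in Theorem 5, so that $m=\Theta(N)$. The preimage of each matrix in $\mathcal G$, respectively $\mathcal G_0$, is a nonempty, compact and relatively open part of $\{f\le f_2\}$. A minimizer of $f$ on this part is a local minimizer among all flats. □

## 4 Limits of solution approaches

In this section the coordinates, weights and threshold are integers, and the task is to compute $f^*$ within additive error $1$. Smaller errors can be reached by scaling the weights.

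### 4.1 A conditional lower bound

We use SETH [IP01] in its randomized form: there is no $\delta>0$ such that, for every $\kappa$, satisfiability of $\kappa$-CNF formulas in $\nu$ variables can be decided with bounded error in $O(2^{(1-\delta)\nu})$ time.

**Theorem 7** (Lower bound)**.** *Fix $1\le k<n$ and an $\ell_p$ norm with rational $1<p<\infty$, and assume SETH. For every $\varepsilon>0$, the following hold for instances whose data are integers of absolute value $m^{O(1)}$.*

1. *No algorithm computes $f^*$ within additive error $1$ in $O(m^{K-\varepsilon})$ time, even if any two demand points have distance at least $mr$.*
2. *If $n\ge3$, no algorithm does so in $O(m^{K-1-\varepsilon})$ time for distinct points of unit weight.*

*Proof.* In the first case let $K'=K$ and use all entries of $Y$. In the second case let $K'=K-1$ and use all entries except $Y_{10}$. Then $K'\ge2$, and we may assume $\varepsilon\le1/2$.

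Take a $\kappa$-CNF formula with $\nu$ variables and $J=O(\nu^\kappa)$ clauses, and fix an integer $t\ge16\kappa K'/\varepsilon$. Split the variables into $K't$ groups of size at most $a=\lceil\nu/(K't)\rceil$, and assign $t$ groups to each entry in use. Give each group its own prime between $2^a$ and $2^{a+K't}$, which is possible by Bertrand's postulate. Put

$$N=2^{t(a+K't)}=\Theta(2^{\nu/K'}),\qquad Q=N^{\kappa/t}.$$

Every integer matrix $Y$ encodes a truth assignment: a group assigned to $(j,l)$ reads its values from the last $a$ bits of the residue of $Y_{jl}$ modulo its prime. By the Chinese remainder theorem, every assignment is encoded by a matrix in $\mathcal G$, respectively $\mathcal G_0$.

Clause $i$ involves at most $\kappa$ groups. Let $Q_i\le Q$ be the product of their primes. Choose $u_i$ and $v_i$ with entries in $\{1,\dots,Q_i\}$ such that

$$u_i\equiv e_j,\qquad v_i\equiv e_l$$

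modulo the prime of each of these groups, where $(j,l)$ is the entry of that group. Then $u_i^TYv_i\equiv Y_{jl}$ modulo that prime. Thus the residue of $u_i^TYv_i$ modulo $Q_i$ determines whether the clause is satisfied. Let $E_i$ consist of the integers whose residues indicate that it is violated. The feasible matrices are exactly those that encode satisfying assignments.

For large $\nu$, Theorem 5 applies. It yields an instance with $f^*\le f_1$ if the formula is satisfiable and $f^*>f_2$ otherwise. Since $Q^4\le N^{\varepsilon/(4K')}$ and $J$ is polylogarithmic in $N$, we have $m=O(N^{1+\varepsilon/(2K')})$.

Return to the standard coordinates of the $\ell_p$ norm. Multiply the points and the threshold by a sufficiently large integer of size $N^{O(1)}$, and move the points by $O(m)$ to distinct integer points. The last step changes $f$ by $O(m\sum_iw_i)$, uniformly over all flats. This is negligible against the scaled gap between $f_1$ and $f_2$, so an additive error of $1$ still separates the two cases. In the first case the mutual distances remain at least $mr$.

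The construction is rational, apart from one fixed algebraic change of coordinates and the points $g(u)$. The point of the $\ell_p$ sphere with a given positive normal $y$ is the normalization of $(y_j^{1/(p-1)})_j$. It can be computed to the required $O(\log N)$ bits in polylogarithmic time. Hence the instance is built in $m(\log N)^{O(1)}$ time.

An $O(m^{K'-\varepsilon})$ algorithm would now decide the formula in time

$$O(N^{K'-\varepsilon/2})=O\big(2^{(1-\varepsilon/(2K'))\nu}\big).$$

The saving does not depend on $\kappa$, which contradicts SETH. □

### 4.2 Enumeration

We now show that the exponent $K$ is attained for the Euclidean norm. We work on a real RAM that handles roots of polynomials of constant degree exactly. The reduction above needs only ordinary integer arithmetic, so Theorem 7 applies to this model if SETH is assumed for it.

We use two known tools. First, for a first-order formula over the reals with a bounded number of variables and polynomials, one can compute a point in each connected component of the set it defines, in time polynomial in the degrees and bit lengths [BPR06]. The second tool is the following result of [AAEZ21].

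**Lemma 8** (Point enclosure)**.** *Let $s$ semialgebraic sets of bounded complexity in $\mathbb R^K$ carry weights from a commutative semigroup. For every $\varepsilon>0$, they can be preprocessed in $O(s^{K+\varepsilon})$ expected time so that the total weight of the sets containing a query point is found in $O(\log s)$ time. Here a semigroup operation counts as one step.*

**Theorem 9** (Upper bound)**.** *Let $\gamma$ be the Euclidean norm, and let $m$ and all data be integers of absolute value at most $2^B$. For every $\varepsilon>0$, there is a randomized real-RAM algorithm with expected running time $O(m^{K+\varepsilon})B^{O(1)}$ that, with probability at least $2/3$, returns a flat with $f(L)\le f^*+1$ and a number within $1$ of $f^*$.*

*Proof.* Some optimal flat meets the convex hull of the demand points. To see this, project orthogonally along an optimal flat and move its image to the nearest point of the projected hull; no distance increases. After permuting coordinates according to a largest minor of a basis, this flat is $L(b,A)$ with $\|A\|_\infty\le1$. Hence $|X|\le R:=K(k+1)2^B$. We try all permutations, and for each one we regard $f$ as a function of $X$.

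For $p_i=(x_i,z_i)$ and $y_i=x_i-b-Az_i$, the squared distance is

$$s_i(X)=y_i^T(I+AA^T)^{-1}y_i.$$

These are rational functions of bounded degree with the common denominator $\det(I+AA^T)\ge1$. They are at most $2^{O(B)}$ for $|X|^2\le R^2+1$.

*A piecewise rational approximation.* Put $\delta=2^{-2B-4}$ and $\vartheta_j=2^j(r^2+\delta^2)$ for $j=0,\dots,O(B)$, continuing until this range of values is exceeded. Truncating the Taylor series at $2\vartheta_j$ and rounding its coefficients gives a polynomial $T_j$ that approximates $\sqrt s-r$ within $2\delta$ on $[\vartheta_j,3\vartheta_j]$. It has degree $O(B)$ and dyadic coefficients with $B^{O(1)}$ bits. Let $T_{-1}=0$.

Choose $\vartheta_{ij}\in[\vartheta_j,\vartheta_j+\delta^2]$ and $\vartheta_*\in[R^2,R^2+1]$ independently, each from $2^{CB}$ equally spaced values, with $C$ a large constant. Consider the $O(mB)$ surfaces $s_i=\vartheta_{ij}$ and $|X|^2=\vartheta_*$. Any $K+1$ of their left-hand sides satisfy a nonzero polynomial relation of bounded degree. By the Schwartz–Zippel lemma and a union bound, with probability at least $2/3$ no $K+1$ of the surfaces meet, for any permutation. We assume this from now on.

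A *cell* is a nonempty set obtained by choosing a weak inequality for each surface, with $|X|^2\le\vartheta_*$ for the last one. To a cell we attach

$$H(X)=\sum w_i\,(T_j-T_{j-1})(s_i(X)),$$

where the sum runs over the pairs $(i,j)$ for which $s_i\ge\vartheta_{ij}$ was chosen. For each $i$ the sum telescopes, so $|H-f|\le2\delta\sum_iw_i\le1/8$ on the cell. Apply Lemma 8 to the sets $\{s_i>\vartheta_{ij}\}$, with the summands of $H$, written over a common denominator, as weights. One addition costs $B^{O(1)}$ time.

*The candidates.* For a set $\mathcal I$ of surfaces, let $V_{\mathcal I}$ be their intersection, with $V_\emptyset=\mathbb R^K$. For each set $\mathcal J$ of at most $K$ surfaces, do the following.

1. Compute a point in each component of $V_{\mathcal J}$ and query it.
2. Form all functions $H$ obtained from an answer by adding some of the summands that belong to $\mathcal J$.
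3. For each such $H$ and each $\mathcal I\subseteq\mathcal J$, compute a point in every component of the set of local minimizers of $H$ on $V_{\mathcal I}$.

Round the points from step 3 towards zero, keeping $O(B)$ fractional bits, and discard those with $|X|^2>\vartheta_*$. Evaluate $f$ within $1/8$ at each remaining point by a query. Return the best point and its estimated value. The work for one $\mathcal J$ is $B^{O(1)}$, which gives the stated running time.

*Correctness.* We use a standard observation, compare [BPR06, Chapter 13]. Let an algebraic set $Z$ meet a cell $\mathcal C$. Choose a point of $Z\cap\mathcal C$ that lies on as many surfaces as possible, and let $\mathcal I$ be the set of these surfaces. Then the component $\Gamma$ of $Z\cap V_{\mathcal I}$ through this point lies in $\mathcal C$ and meets no further surface. Indeed, $\Gamma\cap\mathcal C$ meets no further surface by maximality, so it is both open and closed in $\Gamma$.

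Let $\mathcal C$ be a cell containing an optimal $X$, and let $H$ be its function. The observation for $Z=\{H=\min_{\mathcal C}H\}$ gives $\mathcal I$ and $\Gamma$. Every point of $\Gamma$ has a neighborhood in $V_{\mathcal I}$ contained in $\mathcal C$, so it is a local minimizer of $H$ on $V_{\mathcal I}$. A continuous function is constant on a connected set of local minimizers, since its superlevel sets are open and closed there. Hence $\Gamma$ is a whole component of the set of local minimizers.

The observation for $Z=V_{\mathcal I}$ gives $\mathcal J\supseteq\mathcal I$ with $|\mathcal J|\le K$, and a component of $V_{\mathcal J}$ that lies in $\mathcal C$ and meets no further surface. For this $\mathcal J$, step 2 forms $H$ and step 3 finds a point of $\Gamma$. At this point $f\le f^*+1/4$. Rounding adds at most $1/4$, because $f$ has Lipschitz constant $2^{O(B)}$ on the ball. Selecting by estimated values adds at most another $1/4$. The returned flat thus has $f\le f^*+3/4$, and its estimated value is within $1$ of $f^*$. □

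## 5 Conclusion

We have shown how far the planar algorithm of [BSS15] can be carried into higher dimensions. For weighted demand points and the Euclidean norm, the optimal exponent for solving (MFPC) to high accuracy is $(k+1)(n-k)$, assuming SETH in the model of Section 4.2. For a line in $\mathbb R^3$ the exponent is $4$, and with unit weights it is at least $3$. Without any hypothesis, every curved norm on $\mathbb R^3$ admits instances with $\Omega(m^4)$ separated locally optimal lines, and $\Omega(m^3)$ with unit weights.

For unit weights a gap remains between the exponents $K-1$ and $K$, and we have proved the upper bound only for the Euclidean norm. Our constructions need $r>0$ and a curved norm. They also concern relative errors that are polynomially small in $m$. For a fixed relative error, it would be interesting to see how far shape-fitting methods such as those of [Har07] extend to partial coverage.
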